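# Linear-size formulations of look-ahead security-constrained optimal power flow: exactness for N−1 generator outages in the DC model and exponential accuracy for N−k under a ramping margin

Claude

*Autonomous unpublished manuscript*

**Keywords:** OR in energy; Optimal power flow; Look-ahead; $N-k$ contingency criterion; Ramping constraints

## Abstract

We study when look-ahead security-constrained optimal power flow (LASCOPF) over $T$ intervals, which has $\mathcal O(T^{k+1})$ dispatches under the $N-k$ criterion, can be replaced by a problem of size linear in $T$. The known equivalence theorem assumes that an optimal solution is monotone and, for AC power flow, also assumes a conjecture.

For $k=1$ and the DC model of that theorem (generator outages, no post-contingency line limits), we give an exact reformulation that needs no further hypothesis. It has at most $2^W$ reserve constraints per contingency and interval, where every generator can cross its range in $W$ intervals. If the healthy generators can operate with a fraction $\sigma>0$ of their ramping limits to spare, we also give an exact formulation whose size is polynomial in $W/\sigma$.

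For every $k$, and any static constraints whose non-convexity $\kappa$ is below $\sigma/2$, we analyse a formulation that remembers outage times for $m$ intervals. It is exact if some optimal solution has an exponentially small ramping slack soon after the first outage of each scenario. Otherwise it costs no more than tightening ramping limits by the fraction $3(W+1)e^{-(\sigma-2\kappa)m/W}$. For convex constraints, this exponent is optimal up to a constant factor. We bound $\kappa$, without any conjecture, for shunt-free AC networks with small impedances and spare capacity. For a single contingency in the DC model, we also determine the fleets for which the original reduction is always exact.

## 1. Introduction

Optimal power flow (OPF) selects a least-cost dispatch that respects the physics of the network. Generators change their output at a limited rate, so the dispatch in one interval restricts the dispatch in the next. Look-ahead OPF accounts for this by optimising over a planning horizon. Operators must also prepare for outages, and the $N-k$ contingency criterion asks that demand can still be served after any $k$ of them. When both requirements are imposed, each outage may occur in any interval and must be managed until the horizon ends. The resulting look-ahead security-constrained OPF (LASCOPF) has $\mathcal O(T^{k+1})$ dispatches over $T$ intervals.

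Chakrabarti & Baldick (2020) treated a LASCOPF problem by decomposition. Varawala, Hesamzadeh, Dán, & Baldick (2022) obtained a DC formulation of size $\mathcal O(T)$ by making the contingency dispatch independent of the time and order of the outages. Varawala, Dán, Hesamzadeh, & Baldick (2023) extended this reduction to general constraints and AC power flow, and their theorem is our starting point. It states that the reduction preserves the optimal value if the comprehensive problem has an optimal solution in which, in each scenario and interval, all healthy generators deviate from the base case in the same direction. Further comparability conditions are imposed for $k>1$. For AC power flow, the theorem also rests on a conjecture about convexity and monotonicity of the feasible active powers. The hypothesis thus concerns the solution of the very problem one wishes to avoid solving, and the authors ask for exact conditions on the parameters instead.

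Related work describes ramping capability without contingencies. Zhang, Xie, Zhao, & Wang (2026) reproduce look-ahead dispatch by ramp products with one variable per generator and duration. Zhang, Looney, Tian, Sun, & Xie (2026) give one capability inequality per duration and note that these do not guarantee feasibility. For storage fleets, Angeli, Dong, & Strbac (2022) describe the feasible demands by $2^T$ inequalities. Decision rules with limited memory were studied by Guigues, Juditsky, & Nemirovski (2021). Exponential decay of sensitivity is known under second-order and constraint regularity conditions (Shin, Anitescu, & Zavala, 2022), which we do not assume.

Our results are arranged as follows. In Section 2, we define a formulation with memory $m$, which is linear in $T$ for fixed $m$ and equals the existing reduction for $m=0$. For a single contingency in the DC model, we show that memory zero is always exact if and only if at most one healthy generator is ramp-limited (Theorem 1). The hypothesis of the existing theorem therefore cannot simply be deleted, and the formulation has to change. In Section 3, we treat every $k$ and general static constraints, under a ramping margin that exceeds twice their non-convexity. We replace monotonicity by an exponentially small slack, and we bound the loss when even that slack is absent (Theorem 2).

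In Section 4, we turn to the DC model of Varawala et al. (2023) with $k=1$. We give a formulation that is linear in $T$ and exact for every instance (Theorem 3). We also show that, under a ramping margin, a memory independent of $T$ is exact with no slack condition (Theorem 4). In Section 5, we apply Theorem 2 to shunt-free AC networks under explicit inequalities on the data, in place of the conjecture (Theorem 5). Section 6 gives examples on sharpness and Section 7 concludes.

## 2. LASCOPF under the $N-k$ contingency criterion

### 2.1. Comprehensive formulation: LASCOPF$_k$

Generator $g\in\mathcal G$ has limits $0\le\underline P_g\le\overline P_g$ and ramping limit $R_g>0$. Let $W$ be the least positive integer such that $\overline P_g-\underline P_g\le WR_g$ for all $g$. For vectors of active powers we write
$$\|x-x'\|=\max_g |x_g-x'_g|/R_g,\qquad x(H)=\sum_{g\in H}x_g,$$
where the maximum is over the generators that appear in both vectors. Vectors within the generation limits are at distance at most $W$.

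Let $\mathcal C$ be the set of contingencies, which may concern generators or lines. A *scenario* $\omega$ assigns an outage interval $\omega(c)\ge1$ to each element of a set $S(\omega)\subseteq\mathcal C$ with $|S(\omega)|\le k$. A *node* is a pair $\nu=(t,\omega)$ with $1\le t\le T$ and $\omega(c)<t$ for all $c\in S(\omega)$. It is a *contingency node* if $S(\omega)\ne\emptyset$. In that case its *age* is $a(\nu)=t-\min_c\omega(c)$, and its *parent* is $\nu^-=(t-1,\omega^-)$, where $\omega^-$ omits the outages of interval $t-1$. The parent is a contingency node exactly when $a(\nu)\ge2$.

For $S=S(\omega)$, let $\mathcal X_\nu=\mathcal X_t^S$ be the set of active powers of the healthy generators for which the static constraints can be met by some voltages and reactive powers. We assume that this set is compact and lies within the generation limits.

LASCOPF$_k$ minimises a function of the base-case dispatch, subject to the static and ramping constraints of the base case and to
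$$x_\nu\in\mathcal X_\nu,\qquad \|x_\nu-x_{\nu^-}\|\le1\qquad\text{for all contingency nodes }\nu. \tag{1}$$
Here $x_{(t,\emptyset)}=b_t$ is the base-case active power. We denote the optimal value by $F^*$, with the value $+\infty$ for an infeasible problem. This is the comprehensive formulation of Varawala et al. (2023). They keep one copy of a scenario for each ordering of simultaneous outages, but the copies have identical constraints and can be merged.

### 2.2. Reduced formulation: LASCOPF$_k^{(m)}$

For an integer $m\ge0$, the *label* of $(t,\omega)$ consists of $t$, $S(\omega)$ and the numbers $\min\{t-\omega(c),m+1\}$ for $c\in S(\omega)$. LASCOPF$_k^{(m)}$ adds the requirement that nodes with the same label have the same dispatch. We denote its optimal value by $F_m$. It has at most
$$T\sum_{s=0}^k\binom{|\mathcal C|}{s}(m+1)^s$$
dispatches. The same expression with $m+2$ in place of $m+1$ bounds the number of distinct vector ramping constraints. For $m=0$ we recover the unordered reduced formulation LASCOPF-ru$_k$ of Varawala et al. (2023).

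**Observation 1.** Every feasible solution of LASCOPF$_k^{(m)}$ is feasible for LASCOPF$_k$, and $F_0\ge F_1\ge\dots\ge F^*$.

In particular, every memory is exact whenever the existing reduction is. We first ask when the fleet alone guarantees this. Call $g$ *ramp-limited* if $R_g<\overline P_g-\underline P_g$.

**Theorem 1.**

*(a) Suppose that every $\mathcal X_t^S$ is connected and that at most one of the generators that are healthy at some contingency node is ramp-limited. Then, for every $k$, LASCOPF$_k^{(0)}$ and LASCOPF$_k$ admit the same base-case dispatches.*

*(b) Let $H$ be any set of generators of which at least two are ramp-limited. For every $T$ there is a lossless one-bus instance with $\mathcal G=H\cup\{c\}$, $\mathcal C=\{c\}$ and convex quadratic costs in which every optimal solution of LASCOPF$_1$ has at least $\lfloor t/2\rfloor$ distinct contingency dispatches in each interval $t$. In this instance $F_m>F^*$ for all $m\le T-4$.*

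**Proof.** (a) Fix a feasible solution of LASCOPF$_k$. Only the ramping constraints of the ramp-limited generator $g$ can bind. If there is no such generator, and at labels with $g\in S$, any point of $\mathcal X_t^S$ will do.

Form a graph on the remaining labels $(t,S)$ by joining $(t-1,S')$ to $(t,S)$ whenever $S'\subseteq S$. For a vertex $i=(t,S)$, let $[l_i,h_i]$ be the projection of $\mathcal X_t^S$ on coordinate $g$, or the point $b_{g,t}$ if $S=\emptyset$. We claim that
$$l_i-h_j\le R_g\operatorname{dist}(i,j)\quad\text{for all vertices } i,j. \tag{2}$$
It suffices to find nodes with labels $i$ and $j$ that are joined in the scenario tree by a path of length at most $\operatorname{dist}(i,j)$ on which $g$ is healthy. Let the two distinct labels be $(t,S)$ and $(t',S')$ with $t\le t'$.

If $t<t'$ and $S\subseteq S'$, let $S$ fail in interval $t-1$ and $S'\setminus S$ in interval $t'-1$. This gives a path of length $t'-t$, the least possible. Otherwise no path in the graph between the labels is monotone in time, so their distance is at least $t'-t+2$. Let $S$ fail in interval $t-1$ in one scenario and $S'$ in interval $t'-1$ in another. The path through the base case has length at most $t'-t+2$. This proves (2).

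As in the extension formula of McShane (1934), put $y_j=\max_i\{l_i-R_g\operatorname{dist}(i,j)\}$. Then $y_j\in[l_j,h_j]$ by (2), and adjacent values differ by at most $R_g$. At each contingency label, choose a point of $\mathcal X_t^S$ with coordinate $g$ equal to $y_j$.

(b) Let generators 1 and 2 be ramp-limited. Choose $\alpha>0$ with $\alpha\le\min\{R_g,\overline P_g-\underline P_g-R_g\}$ for $g=1,2$, and put $\hat R_g=\min\{R_g,\overline P_g-\underline P_g\}$ for $g\in H$. The demand is $\underline P(H)+\alpha$ in odd intervals and is larger by $\hat R(H)$ in even intervals.

For $0\le t\le T$, let $b_{1,t}=\underline P_1+\alpha t/T$, $b_{2,t}=\underline P_2+\alpha(1-t/T)$, and $b_{g,t}=\underline P_g$ for the other $g\in H$. Generator $c$ has range $[0,\hat R(H)]$ and ramping limit $\hat R(H)$, and supplies the remainder. The initial dispatch is $b_0$, and output $p$ of generator $g$ in interval $t$ costs $(p-b_{g,t})^2$.

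After an outage in interval $u$, the healthy generators can produce $b_u$ in odd intervals and $b_u+\hat R$ in even intervals. Hence $b$ is the unique optimal base case. For odd $u$ this continuation is the only one, because each step requires every generator to move by $\hat R_g$. Different odd $u$ therefore give different dispatches in all later intervals. Memory $m$ identifies $u=1$ and $u=3$ in interval $m+4$, so it excludes $b$. By compactness, $F_m>F^*$. □

## 3. Equivalence under a ramping margin

### 3.1. Ramping margin and non-convexity

We use two parameters of the static sets. Neither involves the objective or the base-case dispatch.

The system has *ramping margin* $\sigma\in[0,1]$ if there are points $z_\nu\in\mathcal X_\nu$, one for each contingency node, such that
$$\|z_\nu-z_{\nu^-}\|\le1-\sigma\quad\text{whenever }a(\nu)\ge2. \tag{3}$$
Feasibility of LASCOPF$_k$ implies (3) with $\sigma=0$. For $k=1$, condition (3) asks for one trajectory per contingency over intervals $2,\dots,T$, with a freely chosen starting point.

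The system has *non-convexity at most* $\kappa$ if, for every contingency node $\nu$ and all $x\in\mathcal X_\nu$, $z\in\operatorname{conv}\mathcal X_\nu$ and $\mu\in[0,1]$, there is $y\in\mathcal X_\nu$ with
$$\|y-((1-\mu)x+\mu z)\|\le\kappa\mu. \tag{4}$$
Convex sets have $\kappa=0$. This covers DC power flow with post-contingency line limits and with line outages.

**Lemma 1.** *If the system has ramping margin $\sigma$, then for every $m$ there are points $\bar z_\nu\in\operatorname{conv}\mathcal X_\nu$ that depend only on the label of $\nu$ and satisfy*
$$\|\bar z_\nu-\bar z_{\nu^-}\|\le1-\sigma+\frac W{m+1}\quad\text{whenever }a(\nu)\ge2.$$

**Proof.** For an integer $\tau$, let $\omega[\tau]$ be obtained from $\omega$ by moving every outage with $\omega(c)<\tau$ to interval 1. Put
$$\bar z_{(t,\omega)}=\frac1{m+1}\sum_{\tau=t-m}^{t}z_{(t,\omega[\tau])}.$$
Every term lies in $\mathcal X_t^{S(\omega)}$. An outage with $t-\omega(c)\ge m+1$ is moved in every term, so the average depends only on the label.

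Let $a(\nu)\ge2$, so that $t\ge3$. For $\tau\le t-1$, the parent of $(t,\omega[\tau])$ is the contingency node $(t-1,\omega^-[\tau])$. Thus the terms $\tau=t-m,\dots,t-1$ of $\bar z_\nu$ and $\bar z_{\nu^-}$ form $m$ pairs at distance at most $1-\sigma$. The two remaining terms are at distance at most $W$. □

### 3.2. Exactness and error bound

**Theorem 2.** *Let the system have ramping margin $\sigma$ and non-convexity at most $\kappa$, and suppose that*
$$\gamma=\sigma-2\kappa-\frac W{m+1}>0.$$
*Put $\mu_a=\min\{1,e^{-\gamma(m+1-a)/W}\}$. In a feasible solution of LASCOPF$_k$, call a contingency node $\nu$ slack if*
$$\|x_\nu-x_{\nu^-}\|\le1-(W+1)\mu_{a(\nu)}.$$

*(a) If every node of age $m+1$ is slack or has a slack ancestor, then LASCOPF$_k^{(m)}$ has a feasible solution with the same base-case dispatch. If the given solution is optimal, then $F_m=F^*$.*

*(b) Let $F(\varepsilon)$ be the optimal value of LASCOPF$_k$ when the bound in (1) is lowered to $1-\varepsilon$ at the nodes of age 1 only. Then*
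$$F^*\le F_m\le F(\varepsilon_m),\qquad \varepsilon_m=(W+1)e^{-\gamma m/W}\le3(W+1)e^{-(\sigma-2\kappa)m/W}. \tag{5}$$

**Proof.** (a) Mark the slack nodes and their descendants. At unmarked nodes, including the base case, put $y_\nu=x_\nu$. At a marked node, choose $y_\nu\in\mathcal X_\nu$ by (4), with $x=x_\nu$, $z=\bar z_\nu$ from Lemma 1 and $\mu=\mu_{a(\nu)}$.

Every node of age at least $m+1$ is marked and has $\mu=1$. There the requirement reads $\|y_\nu-\bar z_\nu\|\le\kappa$, so we can choose one point per label. A node of age at most $m$ is determined by its label. Hence $y$ depends only on labels, and it remains to check the ramping constraints.

If $\nu$ is unmarked, so is its parent, and nothing has changed. If $\nu$ is marked and its parent is not, then $\nu$ is slack. Since $\kappa<1$, we have $\|y_\nu-x_\nu\|\le(W+1)\mu_{a(\nu)}$, and the constraint holds.

Suppose that both are marked. Write $\mu=\mu_{a(\nu)}$ and $\mu'=\mu_{a(\nu)-1}$, so that
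$$0\le\mu-\mu'\le\mu(1-e^{-\gamma/W})\le\mu\gamma/W.$$
The convex combinations used at $\nu$ and $\nu^-$ differ by
$$(1-\mu)(x_\nu-x_{\nu^-})+\mu(\bar z_\nu-\bar z_{\nu^-})+(\mu-\mu')(\bar z_{\nu^-}-x_{\nu^-}).$$
By Lemma 1 and (4),
$$\|y_\nu-y_{\nu^-}\|\le(1-\mu)+\mu(1-\gamma-2\kappa)+\mu\gamma+\kappa(\mu+\mu')\le1.$$
The statement on optimal values follows from Observation 1.

(b) We have $\varepsilon_m=(W+1)\mu_1$. In any feasible solution of the tightened problem all nodes of age 1 are therefore slack, and (a) applies. The last inequality in (5) uses $e^{m/(m+1)}<3$. □

The constants depend on $T$, $k$, the contingencies and the network only through $W$, $\sigma$ and $\kappa$. Part (a) gives a precise meaning to a borderline case. For example, its condition can fail only if, in some scenario, each of the first $\lfloor m/2\rfloor$ steps after the first outage has a generator within the fraction $(W+1)e^{-\gamma m/(2W)}$ of its ramping limit.

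Part (b) covers those cases too. If the whole problem is convex, then so is $F(\cdot)$. For any $\varepsilon\ge\varepsilon_m$ with $F^*$ and $F(\varepsilon)$ finite, we then obtain
$$F_m-F^*\le\frac{\varepsilon_m}{\varepsilon}\,(F(\varepsilon)-F^*).$$

## 4. LASCOPF with DC power flow

We now consider DC-LASCOPF$_1$ of Varawala et al. (2023). Here $k=1$ and $\mathcal C\subseteq\mathcal G$. The base case meets the total demand $d_t$ and obeys generation, ramping and line limits. After the outage of $c$ the line limits are relaxed, so with $H=\mathcal G\setminus\{c\}$,
$$\mathcal X_t^{\{c\}}=\{x\in\mathbb R^H:\ \underline P\le x\le\overline P,\ x(H)=d_t\}.$$

Differencing consecutive balance equations turns such constraints into a network flow, a classical device (Veinott & Wagner, 1962). We use the theorem of Gale (1957) and Hoffman (1960) in the following form. Consider a network whose supplies sum to zero and whose arc flows are confined to non-empty intervals. A feasible flow exists if and only if $\operatorname{supply}(A)\le\operatorname{cap}(A)$ for every vertex set $A$. Here $\operatorname{cap}(A)$ is the sum of the upper bounds of the arcs leaving $A$ minus the sum of the lower bounds of the arcs entering $A$.

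### 4.1. An exact formulation for every instance

By Theorem 1(b), merging dispatches cannot give an exact formulation of size $o(T^2)$ for all instances. We therefore eliminate the contingency dispatches. Define, coordinatewise,
$$\mathsf Ux=\min\{x+R,\overline P\},\qquad \mathsf Dx=\max\{x-R,\underline P\}.$$
Let $\Theta$ be the set of vectors obtained from $\underline P$ by applying $\mathsf U$ and $\mathsf D$ any number of times in any order. It contains $\overline P=\mathsf U^W\underline P$. The cancellation in the next proof is a form of the wiping-out property of hysteresis (Mayergoyz, 1986).

**Lemma 2.** *We have $|\Theta|\le2^W$, and each coordinate takes at most $2W$ values on $\Theta$.*

**Proof.** First, $\mathsf U^j\mathsf D^j\mathsf U^j=\mathsf U^j$ within the generation limits. Indeed, if $jR_g\ge\overline P_g-\underline P_g$, coordinate $g$ of $\mathsf U^j$ is constant. Otherwise $(\mathsf U^jx)_g\ge\underline P_g+jR_g$, and neither of the next two moves is clipped. By symmetry, $\mathsf D^j\mathsf U^j\mathsf D^j=\mathsf D^j$.

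Take a shortest word in $\mathsf U$ and $\mathsf D$ that produces a given $\theta\in\Theta$. Let $j_1,j_2,\dots$ be the lengths of its runs of equal letters, in order of application. If the word is non-empty, its first run consists of $\mathsf U$ and $j_1\le W$. Suppose that $i$ is the first index with $j_{i+1}\ge j_i$. Run $i$ is then followed by at least $j_i$ opposite letters. It is also preceded by at least $j_i$ opposite letters, where for $i=1$ we use $\underline P=\mathsf D^{j_1}\underline P$. The identities above shorten the word, a contradiction. Hence $W\ge j_1>j_2>\cdots$, and the word is determined by a subset of $\{1,\dots,W\}$.

Finally, by induction on the word, $\theta_g$ has the form $\underline P_g+jR_g$ or $\overline P_g-jR_g$ with $0\le j<W$. □

For each $c\in\mathcal C$, let $r_t^c(\theta)$, for $2\le t\le T$ and $\theta\in\Theta$, be the smallest numbers that satisfy
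$$r_t^c(\theta)\ge\underline P(H),\qquad r_T^c(\overline P)\ge d_T, \tag{6a}$$
and, for $t<T$,
$$r_t^c(\mathsf D\theta)\ge r_{t+1}^c(\theta)-\theta(H)+(\mathsf D\theta)(H), \tag{6b}$$
$$r_t^c(\mathsf U\theta)\ge r_{t+1}^c(\theta)+d_t-d_{t+1}. \tag{6c}$$
These numbers depend only on the data. Once the maps and sums on $\Theta$ are tabulated, a backward pass computes all of them in $\mathcal O(|\Theta||\mathcal C|T)$ operations.

**Theorem 3.** *A dispatch $b$ that satisfies the base-case constraints extends to a feasible solution of DC-LASCOPF$_1$ if and only if*
$$\sum_{g\ne c}\min\{b_{g,u}+R_g,\theta_g\}\ge r_{u+1}^c(\theta)\qquad\forall c\in\mathcal C;\ \forall\theta\in\Theta;\ 1\le u<T. \tag{7}$$
*Consequently, in every instance, the contingency part of DC-LASCOPF$_1$ can be replaced exactly by at most $2W|\mathcal G|T$ variables and $(4W|\mathcal G|+2^W|\mathcal C|)T$ linear inequalities.*

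**Proof.** Given $b$, the scenarios are independent of each other. Fix $c$ and $u$, omit the superscript $c$, and restrict all vectors to $H$. Put $M(x,\theta)=\sum_{g\in H}\min\{x_g,\theta_g\}$, so that the left side of (7) is $M(\mathsf Ub_u,\theta)$. For $x$ and $\theta$ within the generation limits,
$$(\theta-\mathsf Ux)^+=(\theta-x-R)^+=(\mathsf D\theta-x)^+.$$
Summing over $H$, and then exchanging $x$ and $\theta$, gives
$$\theta(H)-M(\mathsf Ux,\theta)=(\mathsf D\theta)(H)-M(x,\mathsf D\theta), \tag{8a}$$
$$x(H)-M(x,\mathsf U\theta)=(\mathsf Dx)(H)-M(\mathsf Dx,\theta). \tag{8b}$$

*Necessity.* Let $x_{u+1},\dots,x_T$ be a feasible continuation. Both $M(x,\theta)$ and $x(H)-M(x,\theta)$ are non-decreasing in $x$, and $\mathsf Dx_t\le x_{t+1}\le\mathsf Ux_t$. By (8), the numbers $M(x_t,\theta)$ therefore satisfy (6) for $t>u$. Backward induction gives
$$M(x_t,\theta)\ge r_t(\theta). \tag{9}$$
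Since $x_{u+1}\le\mathsf Ub_u$, this implies (7).

*Sufficiency.* We build a network with vertices $(g,t)$, for $g\in H$ and $u<t\le T$, and hubs $o_{u+1},\dots,o_{T+1}$.

- The arc $(g,t)\to(g,t+1)$ carries $x_{g,t}\in[\underline P_g,\overline P_g]$. Here $(g,T+1)$ means $o_{T+1}$.
- The arc $o_t\to(g,t)$ carries $x_{g,t}-x_{g,t-1}\in[-R_g,R_g]$, where $x_u=b_u$.
- The non-zero supplies are $b_{g,u}$ at $(g,u+1)$, $d_{u+1}-b_u(H)$ at $o_{u+1}$, $d_t-d_{t-1}$ at $o_t$ for $u+1<t\le T$, and $-d_T$ at $o_{T+1}$.

The feasible flows are exactly the feasible continuations. Fix a vertex set $A$, and let $\chi_t=1$ if $o_t\in A$ and $\chi_t=0$ otherwise. We must show that $\operatorname{supply}(A)\le\operatorname{cap}(A)$.

Define $x$ forwards from $x_u=b_u$, and $\theta$ backwards from $\theta_T$, by
$$x_t=\begin{cases}\mathsf Ux_{t-1}&\chi_t=1,\\ \mathsf Dx_{t-1}&\chi_t=0,\end{cases}\qquad
\theta_T=\begin{cases}\underline P&\chi_{T+1}=1,\\ \overline P&\chi_{T+1}=0,\end{cases}\qquad
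\theta_{t-1}=\begin{cases}\mathsf D\theta_t&\chi_t=1,\\ \mathsf U\theta_t&\chi_t=0.\end{cases}$$
Let $e_t=x_t(H)-d_t$ for $u<t\le T$. The trajectory $x$ is a flow within the arc bounds for the supplies obtained by replacing $d_t$ with $d_t+e_t$. Hence
$$\operatorname{supply}(A)+\Sigma\le\operatorname{cap}(A),\qquad \Sigma=\sum_{t=u+1}^T(\chi_t-\chi_{t+1})e_t,$$
and it suffices to prove that $\Sigma\ge0$.

Put $E_t=M(x_t,\theta_t)-r_t(\theta_t)$. For $t<T$ and $\chi_{t+1}=1$, relations (6b) and (8a) give $E_t\le E_{t+1}$. For $t<T$ and $\chi_{t+1}=0$, relations (6c) and (8b) give $E_t-e_t\le E_{t+1}-e_{t+1}$. Also, (6a) gives $E_T\le(1-\chi_{T+1})e_T$. With $\Phi_t=E_t-(1-\chi_t)e_t$ and $\Phi_{T+1}=0$, the three cases read
$$\Phi_t-\Phi_{t+1}\le(\chi_t-\chi_{t+1})e_t\qquad(u<t\le T). \tag{10}$$

If all $\chi_t$ vanish, then $\Sigma=0$. Otherwise let $\tau$ be the first index with $\chi_\tau=1$. If $\tau=u+1$, then (10) and (7) give
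$$\Sigma\ge\Phi_{u+1}=M(\mathsf Ub_u,\theta_{u+1})-r_{u+1}(\theta_{u+1})\ge0.$$

If $\tau>u+1$, summing (10) from $\tau$ onwards gives $\Sigma\ge\Phi_\tau-e_{\tau-1}$. Up to interval $\tau-1$ the trajectory $x$ falls as fast as possible, so $x_{\tau-1}\le b_{\tau-1}$. Let $\Delta=b_{\tau-1}(H)-x_{\tau-1}(H)\ge0$. Since generator $c$ has non-negative output, $b_{\tau-1}(H)\le d_{\tau-1}$, and so $-e_{\tau-1}\ge\Delta$.

It remains to see that $\Phi_\tau\ge-\Delta$. This is clear for $\tau=T+1$. For $\tau\le T$, constraint (7) for interval $\tau-1$ gives
$$M(\mathsf Ux_{\tau-1},\theta_\tau)\ge M(\mathsf Ub_{\tau-1},\theta_\tau)-\Delta\ge r_\tau(\theta_\tau)-\Delta.$$
Thus $\Sigma\ge0$ in all cases.

*Size.* For each $g$, each $u$ and each of the at most $2W$ values $\vartheta$ of $\theta_g$, introduce a variable bounded above by $b_{g,u}+R_g$ and by $\vartheta$. Substitute it for the corresponding minimum in (7). These variables are shared by all contingencies. □

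The experiments of Varawala et al. (2023) use $R_g=(\overline P_g-\underline P_g)/2$. For such fleets, the DC problem reduces to one spinning reserve constraint per contingency and interval.

**Corollary 1.** *Let $W\le2$. Suppose that, for each $c$, the healthy generators can follow $d_2,\dots,d_T$ from some starting point, as is necessary for feasibility. Then (7) is equivalent to*
$$\sum_{g\ne c}\min\{b_{g,u}+R_g,\overline P_g\}\ge d_{u+1}\qquad\forall c\in\mathcal C;\ 1\le u<T.$$

**Proof.** Inequality (9), applied to the assumed trajectory, gives $r_t^c(\theta)\le\theta(H)$ and $r_t^c(\overline P)\le d_t$. By (6a) and (6c), $r_t^c(\overline P)\ge d_t$. Every other element of $\Theta$ is $\underline P$, $\mathsf U\underline P$ or $\mathsf D\overline P$, and is thus at most $\underline P+R$. For these, the left side of (7) equals $\theta(H)$, so the constraint holds automatically. □

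### 4.2. Exact finite memory

The bound $2^W$ is large for slow fleets. A ramping margin makes the dependence on $W$ linear.

**Theorem 4.** *Suppose that DC-LASCOPF$_1$ has ramping margin $\sigma>0$. Put $\ell=\lceil W/\sigma\rceil$ and $L=\lceil\log_2(R(\mathcal G)/\min_gR_g)\rceil$. If $m>\ell(L+1)$, then DC-LASCOPF$_1^{(m)}$ and DC-LASCOPF$_1$ admit the same base-case dispatches.*

**Proof.** Fix $c$, and let $z$ be a trajectory as in (3). Let $x$ be a feasible continuation after an outage in interval $u$. If $u+1+m>T$, we keep it. Otherwise we index interval $u+1+j$ by $j$ and seek a feasible trajectory $y$ with $y_0=x_0$ and $y_m=z_m$. Continuing along $z$ then gives a solution with memory $m$.

Use the network of the preceding proof on layers $j=1,\dots,m$, without the final hub and the arcs into it, and measure flows relative to $z$. The arc $(g,j)\to(g,j+1)$ now carries $y_{g,j}-z_{g,j}$, and its interval contains 0. The interval of the arc $o_j\to(g,j)$ contains $[-\sigma R_g,\sigma R_g]$. The only supplies are $x_{g,0}-z_{g,0}$ at $(g,1)$, and they sum to zero. Conservation at $(g,m)$ enforces $y_m=z_m$.

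Suppose that $\operatorname{supply}(A)>\operatorname{cap}(A)$ for some $A$. Let $B_j$ be the set of generators $g$ for which $A$ contains exactly one of $(g,j)$ and $o_j$. Put $\rho_j=R(B_j)$ and $\Sigma_j=\sum_{i>j}\rho_i$. Let $\operatorname{cap}_j$ be the contribution to $\operatorname{cap}(A)$ of the arcs with both ends in layers $1,\dots,j$. All contributions are non-negative, so
$$\operatorname{cap}(A)\ge\operatorname{cap}_j+\sigma\Sigma_j.$$
Summing the conservation equations of $x-z$ over the vertices of $A$ in these layers gives
$$\operatorname{supply}(A)\le\operatorname{cap}_j+\sum_{g:(g,j)\in A}(x_{g,j}-z_{g,j})\le\operatorname{cap}_j+W\rho_j.$$
The last step holds because the sum runs over $B_j$ or its complement, and $x_j(H)=z_j(H)$.

Thus $\ell\rho_j>\Sigma_j$ for $j=1,\dots,m$. In particular, every $B_j$ is non-empty, so $\Sigma_{m-\ell}\ge\ell\min_gR_g$. Also $\Sigma_{j-1}\ge(1+1/\ell)\Sigma_j$. Since $(1+1/\ell)^\ell\ge2$ and $m-\ell-1\ge\ell L$, we obtain
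$$\Sigma_1\ge2^L\ell\min_gR_g\ge\ell R(\mathcal G)\ge\ell\rho_1,$$
a contradiction. □

## 5. LASCOPF with AC power flow

In AC-LASCOPF$_k$ of Varawala et al. (2023), we again have $\mathcal C\subseteq\mathcal G$. Fix $t$ and $S$, and let $H=\mathcal G\setminus S$. The injection $s_n$ at bus $n$ is the sum of $p_g+\jmath q_g$ over its healthy generators, less the complex demand $D_{n,t}$. The set $\mathcal X_t^S$ consists of the vectors $p$ within the generation limits for which there are $q$ and $v$ with
$$s_n=v_n(Yv)_n^*,\qquad |q_g|\le\overline Q_g,\qquad \underline V\le|v_n|\le\overline V.$$
With losses, such sets need not be convex (Zhang & Tse, 2013). We bound their non-convexity by a fixed-point argument of the kind used for power flow solvability (Bolognani & Zampieri, 2016; Lee, Nguyen, Dvijotham, & Turitsyn, 2019).

Throughout this section we make the following network assumptions.

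- The voltage limits are $\underline V=1-\delta$ and $\overline V=1+\delta$, with $\delta\le1/3$.
- The admittance matrix is symmetric and there are no shunts, so $Y\mathbf 1=0$.
- Deleting the row and column of a reference bus 0 leaves an invertible matrix. Its inverse, bordered by zeros, is denoted by $Z$.

The network may be meshed and may have any resistance-to-reactance ratios. For currents $i$, these assumptions give
$$i=Yv\iff \textstyle\sum_ni_n=0\ \text{ and }\ v=v_0\mathbf 1+Zi. \tag{11}$$

Let $\bar s_n$ be the maximum of $|s_n|$ over the active and reactive generation limits. Put $\bar s=\sum_n\bar s_n$, $D=\sum_nD_{n,t}$ and
$$\xi=\underline V^{-2}\max_n\sum_{n'}|Z_{nn'}|\bar s_{n'},\qquad h=\min\{\operatorname{Re}D-\underline P(H),\ \overline P(H)-\operatorname{Re}D\}.$$

**Lemma 3.** *The set $\mathcal X_t^S$ satisfies (4) with $\kappa=10W\xi\bar s/h$, provided that*
$$5\xi\le\delta,\qquad 7\xi\bar s<\min\{h,\ \overline Q(H)-|\operatorname{Im}D|\}. \tag{12}$$

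**Proof.** Let $(p,q,v)$ be feasible. Put $i_n=(s_n/v_n)^*$, $w=Zi$ and $\lambda=\sum_ns_n$. By (11), $v=v_0\mathbf 1+w$ and $\lambda=\sum_nw_ni_n^*$. Therefore
$$|i_n|\le\bar s_n/\underline V,\qquad |w_n|\le\xi\underline V,\qquad|\lambda|\le\xi\bar s.$$
It follows that $|z(H)-\operatorname{Re}D|\le\xi\bar s$ for every $z\in\operatorname{conv}\mathcal X_t^S$. Fix such a $z$ and $\mu\in(0,1]$, the case $\mu=0$ being trivial. Put $\alpha=1-\mu+\mu/|v_0|$, so that $|\alpha-1|\le\mu/2$. Consider the compact convex set
$$K=\{(\hat w,\hat\lambda):\ \hat w_0=0,\ |\hat w_n|\le4\xi\ \forall n,\ |\hat\lambda|\le7\xi\bar s\}.$$

For $(\hat w,\hat\lambda)\in K$, let $\hat p$ be the point on the broken line from $\underline P$ through $z$ to $\overline P$ with $\hat p(H)=\operatorname{Re}(D+\hat\lambda)$. Let $\hat q$ be the multiple of $\overline Q$ with $\hat q(H)=\operatorname{Im}(D+\hat\lambda)$. By (12), both exist, respect the generation limits and depend continuously on $\hat\lambda$. Moreover,
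$$\|\hat p-z\|\le W\,\frac{8\xi\bar s}{h-\xi\bar s}\le\frac{10W\xi\bar s}h. \tag{13}$$

Put $(p',q')=(1-\mu)(p,q)+\mu(\hat p,\hat q)$, with injections $s'$, and put $v'=\alpha v+\mu\hat w$. The ratio $|v_n|/|v_0|$ lies within $\xi$ of 1. Hence
$$\big||v'_n|-1\big|\le(1-\mu)\delta+5\mu\xi\le\delta,\qquad |v'_n-v_n|\le\mu(\delta+5\xi)\le\mu\underline V.$$
In particular, $v'$ respects the voltage limits.

Define $i'_n=(s'_n/v'_n)^*$, $w'=Zi'$ and $\lambda'=\sum_nw'_n(i'_n)^*$. Since $|s'_n-s_n|\le2\mu\bar s_n$ and $|i'_n|\le\bar s_n/\underline V$, we obtain in turn
$$|i'_n-i_n|\le3\mu\bar s_n/\underline V,\qquad|w'_n-w_n|\le3\mu\xi\underline V,\qquad|\lambda'-\lambda|\le6\mu\xi\bar s.$$
The continuous map
$$(\hat w,\hat\lambda)\mapsto\Big(\frac{w'-\alpha w}\mu,\ \lambda+\frac{\lambda'-\lambda}\mu\Big)$$
therefore sends $K$ into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $v'=\alpha v_0\mathbf 1+Zi'$ and $\sum_ns'_n=(1-\mu)\lambda+\mu\hat\lambda=\lambda'$. On the other hand,
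$$\sum_ns'_n=\sum_nv'_n(i'_n)^*=\alpha v_0\sum_n(i'_n)^*+\lambda'.$$
Thus $\sum_ni'_n=0$, and (11) gives $i'=Yv'$. So $p'\in\mathcal X_t^S$, and (13) yields (4) with $x=p$ and $y=p'$. □

**Theorem 5.** *Under the network assumptions above, suppose that (12) holds at every contingency node, and let $\kappa$ be the largest value of $10W\xi\bar s/h$ over these nodes. If the system has ramping margin $\sigma>2\kappa$, then both parts of Theorem 2 hold for AC-LASCOPF$_k$ whenever $m+1>W/(\sigma-2\kappa)$.*

**Proof.** Lemma 3 gives (4), and the condition on $m$ gives $\gamma>0$. □

The resulting contingency dispatches satisfy the AC equations and all voltage and reactive power limits exactly. Since $\xi$ is proportional to the impedances, (12) holds for small impedances whenever its right-hand sides are positive, and $\kappa$ then tends to zero with the impedances. The constants are conservative, and we do not claim that they cover heavily loaded networks.

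## 6. Illustrative examples

The first example shows that the exponent in (5) has the right order for convex constraints. It also shows that Theorem 4 does not extend to balance equations with time-varying loss factors.

**Observation 2.** *Let $W\ge2$ be an integer, $0<\sigma\le1/2$ and $T\ge m+4$. For every*
$$0<\varepsilon<(\sigma/W)\,e^{-8\sigma(m+2)/W}$$
*there is an instance with $k=1$, $\kappa=0$ and ramping margin $\sigma$ with the following property. Some base-case dispatch satisfies (1) with all bounds lowered to $1-\varepsilon$, but is not admitted by LASCOPF$_1^{(m)}$.*

**Proof.** Put $\eta=\sigma/(W-1)$ and $\beta=1-\eta$. Generators 1 and 2 have range $[0,W]$ and ramping limit 1. Generator 3 has range $[0,2]$ and ramping limit 2, and $\mathcal C=\{3\}$. The balance equation is $\beta p_1+p_2+p_3=W-1$ in odd intervals and $p_1+\beta p_2+p_3=1+\beta W$ in even intervals.

A contingency dispatch has the form $(\zeta,W-1-\beta\zeta)$ in an odd interval and $(1+\beta\zeta',W-\zeta')$ in an even interval. The two differ by $(1+\beta\zeta'-\zeta,\ 1+\beta\zeta-\zeta')$. Adjacent intervals therefore require $\beta\zeta\le\zeta'\le\zeta/\beta$. A constant parameter $\zeta\in[0,W-1]$ is feasible and gives steps of size $1-\eta\zeta$. The choice $\zeta=W-1$ shows that the margin is $\sigma$.

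In the base case, let generators 1 and 2 produce $(\zeta_t,W-1-\beta\zeta_t)$, with $\zeta_t=\varepsilon/\eta<1$ for $t\le1$ and $\zeta_t=1$ afterwards. Generator 3 produces 0 in odd intervals and $(1+\beta)(1-\eta\zeta_t)$ in even intervals. After an outage in interval $u$, keeping the parameter at $\zeta_u$ gives steps of size at most $1-\varepsilon$.

In interval $m+4$, the parameter is at most $\beta^{-(m+3)}\varepsilon/\eta$ for $u=1$ and at least $\beta^{m+1}$ for $u=3$. Memory $m$ identifies these nodes and thus requires $\varepsilon\ge\eta\beta^{2m+4}$. This contradicts the choice of $\varepsilon$, since $\beta\ge e^{-2\eta}$ and $\sigma/W\le\eta\le2\sigma/W$. □

The second example shows that some restriction on non-convexity is needed. Take one healthy generator with range $[0,2]$, ramping limit 1 and $\mathcal X_\nu=\{0,2\}$, and let its base-case outputs be $0,1,2,2,\dots$ from interval 1 onwards. The ramping margin is 1, and every contingency step after the first has size zero. Nevertheless, the outages in intervals 1 and 3 lead to the constant outputs 0 and 2, which never merge.

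## 7. Conclusion

We examined when LASCOPF can be written in size linear in the planning horizon. For the $N-1$ DC model with generator outages and no post-contingency line limits, this is always possible exactly, with at most $2^W$ reserve constraints per contingency and interval. Under a ramping margin, a memory that is linear in $W/\sigma$, up to a logarithmic factor, is also exact. For general $k$ and $\sigma>2\kappa$, finite memory is exact under an exponentially small slack condition, and otherwise obeys the bound (5). This includes shunt-free AC networks that satisfy explicit impedance and capacity conditions.

Three questions remain open. We do not know whether the factor $2^W$ can be avoided without a margin, or whether Theorem 3 has an analogue for sequential outages with $k\ge2$. It would also be useful to bound $\kappa$ for heavily loaded AC networks. Our results concern formulation size, and we have not measured computational times.

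## References

Angeli, D., Dong, Z., & Strbac, G. (2022). On optimal coordinated dispatch for heterogeneous storage fleets with partial availability. arXiv:2203.08659.

Bolognani, S., & Zampieri, S. (2016). On the existence and linear approximation of the power flow solution in power distribution networks. *IEEE Transactions on Power Systems, 31*(1), 163–172.

Chakrabarti, S., & Baldick, R. (2020). Look-ahead SCOPF (LASCOPF) for tracking demand variation via auxiliary proximal message passing (APMP) algorithm. *International Journal of Electrical Power & Energy Systems, 116*, 105533.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics, 7*(2), 1073–1082.

Guigues, V., Juditsky, A., & Nemirovski, A. (2021). Constant depth decision rules for multistage optimization under uncertainty. *European Journal of Operational Research, 295*(1), 223–232.

Hoffman, A. J. (1960). Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. *Proceedings of Symposia in Applied Mathematics, 10*, 113–127.

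Lee, D., Nguyen, H. D., Dvijotham, K., & Turitsyn, K. (2019). Convex restriction of power flow feasibility sets. *IEEE Transactions on Control of Network Systems, 6*(3), 1235–1245.

Mayergoyz, I. D. (1986). Mathematical models of hysteresis. *IEEE Transactions on Magnetics, 22*(5), 603–608.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society, 40*(12), 837–842.

Shin, S., Anitescu, M., & Zavala, V. M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization, 32*(2), 1156–1183.

Varawala, L., Dán, G., Hesamzadeh, M. R., & Baldick, R. (2023). A generalised approach for efficient computation of look ahead security constrained optimal power flow. *European Journal of Operational Research*. doi:10.1016/j.ejor.2023.02.018.

Varawala, L., Hesamzadeh, M. R., Dán, G., & Baldick, R. (2022). A scalable formulation for look-ahead security-constrained optimal power flow. *IEEE Transactions on Control of Network Systems, 9*(1). doi:10.1109/TCNS.2022.3140711.

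Veinott, A. F., & Wagner, H. M. (1962). Optimal capacity scheduling I. *Operations Research, 10*(4), 518–532.

Zhang, B., & Tse, D. (2013). Geometry of injection regions of power networks. *IEEE Transactions on Power Systems, 28*(2), 788–797.

Zhang, Q., Looney, A., Tian, C., Sun, X. A., & Xie, L. (2026). Duration-aware ramp adequacy screening. arXiv:2609.40013.

Zhang, Q., Xie, L., Zhao, L., & Wang, C. (2026). Comparative assessment of look-ahead economic dispatch and ramp products for grid flexibility. arXiv:2601.22120.
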